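# Does a Compressor's Memory Cost Privacy? Stateful and Interactive Compression in Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated algorithms such as SoteriaFL add Gaussian noise, compress the result, and treat compression as post-processing. This accounting assigns the same privacy to every compressor, whatever it remembers from earlier rounds. We ask whether memory matters. We first show that error feedback gains no privacy from compression over a long run, for any contractive compressor. We then show that memory alone is not the cause. Suppose that each noisy vector, after a small randomization of its scale, reaches the compressor in a fresh random basis that is known to the server but not to the compressor. The compressor may store all its inputs and hold an arbitrary two-way conversation with the server. If they exchange $b$ bits per round on average in dimension $d$, the noise variance can be multiplied by $(1+o(1))(1-4^{-b/d})$. This factor is asymptotically optimal at every rate, so memory and interaction do not change the worst case. The proof rests on a sharp tail bound for interactive correlation testing. The framework covers shifted compression, where it replaces the factor $1+\omega$ in the utility of SoteriaFL by a quantity that tends to one for efficient compressors.

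## 1 Introduction

In federated learning (FL), $n$ clients cooperate through a server to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad f_i(x):=\frac1m\sum_{j=1}^m f_{i,j}(x).\tag{1}$$

Here $f_{i,j}$ is the possibly nonconvex loss on the $j$-th record in the dataset $D_i$ of client $i$. Messages must be short, and they must protect individual records from the server.

The SoteriaFL framework of Li, Zhao, Li and Chi [1] meets both requirements by perturbing gradients and then compressing them. Its privacy proof removes the compressor by the data processing inequality. The noise is therefore as large as without compression, and a compressor with variance parameter $\omega$ multiplies its variance by $1+\omega$.

### 1.1 Motivation: memory and privacy

**Compression with memory.** Effective compression schemes carry state between rounds. Shifted compression [2], which SoteriaFL uses, subtracts a reference vector computed from earlier messages. Error feedback [3, 4] stores what was lost in compression and adds it to the next input. The server knows the first kind of state but not the second. A post-processing argument cannot distinguish them.

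**Privacy from compression.** Compression discards information and can strengthen privacy. This is known for particular memoryless operators, including random sparsification [5, 6], ternary quantization [7] and Gaussian sketching [8]. Another line of work designs special encoders that simulate a private mechanism with few bits [9, 10].

These arguments do not handle an arbitrary compressor with hidden state. Its current message may depend on all earlier noise, so there is no amplified per-round guarantee to compose. With feedback, the server can also tell the compressor what to look for.

**Goal.** We study the following question.

> *Which kinds of memory and interaction preserve the privacy gained from compression, and how large is the gain?*

### 1.2 Our contributions

1. We show that error feedback needs asymptotically as much noise as uncompressed training once the number of rounds is much larger than $1+\omega$ (Theorem 1).
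2. We introduce *blind compression*, which hides the basis of each round from the compressor. For every compressor with unlimited memory and two-way communication, the noise variance can be multiplied by essentially $\beta=1-4^{-b/d}$ (Theorem 2). This factor cannot be improved (Theorem 3).
3. We place shifted compression in this framework. The factor $1+\omega$ in the utility bound of SoteriaFL-GD becomes $(1+\omega)\beta$ (Corollary 1).

**Table 1.** Guarantees for compressed Gaussian releases. The noise factor is the noise variance relative to uncompressed training.

| Work | Compressors | Hidden memory | Server feedback | Guarantee |
|---|---|---|---|---|
| Post-processing, as in [1] | any | yes | yes | noise factor $1$ |
| [5, 6, 7, 8] | specific operators | no | no | amplification for that operator |
| [12] | any protocol | yes | yes | KL bound for correlation testing |
| Theorem 1 | error feedback | yes | no | noise factor $\ge 1-o(1)$ |
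| Theorems 2, 3 | any blind protocol | yes | yes | noise factor $(1+o(1))\beta$, asymptotically tight |

**Closest earlier work.** Barnes, Han and Özgür [11] bound the trace of the Fisher information in a short message. Hadar, Liu, Polyanskiy and Shayevitz [12] prove that an interactive protocol separates $\rho$-correlated sources from independent ones by a KL divergence of at most $\rho^2$ times its length. These results control averages, whereas differential privacy requires control of rare events. Proposition 1 provides that control, with the sharp constant at every rate. To our knowledge, neither it nor privacy amplification for general stateful compressors was known.

Our proof borrows several ideas. Comparing the mass of a rectangle under positive and negative correlation is due to Chakrabarti and Regev [13]. Nakamura and Tsuji [14] give a sharp dimension-free inequality of this kind for even functions. The transport estimate follows Talagrand [15], and Bai, Wu and Özgür [16] combine transport maps with correlated Gaussians. Making a common component public, so that one hypothesis becomes a product measure, appears in [12].

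## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $S^d$ for the unit sphere in $\mathbb R^{d+1}$. The symbols $C,C',C_1$ and the notation $O(\cdot)$ refer to absolute constants.

**Local differential privacy.** Fix a client. Two of its datasets are neighbors if they differ in one record. In each of $T$ rounds, the server uses everything it has seen to choose a *query* $z^t$, which maps datasets to $\mathbb R^d$. For some $\Delta>0$ and $M\ge1$, every query satisfies

$$\|z^t(D)-z^t(D')\|\le\Delta\ \text{ for all neighbors }D,D',\qquad \|z^t(D)\|\le M\Delta.\tag{2}$$

Gradients, shifted gradients and gradient differences are examples. We regard the other clients as part of the server.

**Definition 1 (LDP).** A protocol is $(\epsilon,\delta)$-locally differentially private if, for every server strategy, all neighbors $D,D'$ and every event $E$ in the server's view,
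$$\Pr\nolimits_D(E)\le e^\epsilon\Pr\nolimits_{D'}(E)+\delta.$$

**Noise without compression.** For $\delta\in(0,1)$, put
$$\delta_0=\delta/12,\qquad \ell_0=\log(1/\delta_0),\qquad \ell=\log(TdM/\delta_0^2),\qquad \psi(\rho)=\rho+2\sqrt{\rho\ell_0}.$$

We use two benchmarks.

- The moments accountant [17] uses the noise level $\sigma_0$ defined by $\psi\big(T\Delta^2/(2\sigma_0^2)\big)=\epsilon$.
- The smallest valid noise level is $\sigma_*=\Delta\sqrt T/\mu_*$ [18]. Here $\mu_*$ is the largest $\mu$ such that $\mathcal N(\mu,1)(E)\le e^\epsilon\mathcal N(0,1)(E)+\delta$ for all $E$.

For fixed $\epsilon$ and $\delta\to0$, both equal $(1+o(1))\Delta\sqrt{2T\log(1/\delta)}/\epsilon$.

**Assumptions about the functions.** These are needed only in Section 5.

**Assumption 1 (Smoothness).** Every $\nabla f_{i,j}$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.

**Assumption 2 (Bounded gradient).** We have $\|\nabla f_{i,j}(x)\|\le G$ for all $i,j,x$.

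## 3 Warm-up: Error Feedback Gains No Privacy

Let $\mathcal C_t$ be compressors that satisfy, conditionally on the past,
$$\mathbb E\|\mathcal C_t(y)-y\|^2\le\frac{\omega}{1+\omega}\|y\|^2\quad\text{for all }y.\tag{3}$$
This includes Top-$k$, and any unbiased $\omega$-compression operator of [1] divided by $1+\omega$.

> **Algorithm 1 (Private error feedback).** Set $e^0=0$. For $t=0,\dots,T-1$:
> 1. Compute $g^t=z^t(D)+\sigma\xi^t$, where $\xi^t\sim\mathcal N(0,I_d)$.
> 2. Send $c^t=\mathcal C_t(e^t+g^t)$.
> 3. Store $e^{t+1}=e^t+g^t-c^t$.

**Theorem 1 (No amplification for error feedback).** Fix $\epsilon>0$ and $\delta\in(0,1)$. Consider any sequence of instances of Algorithm 1, in any dimensions, that satisfy (3) and have $T/(1+\omega)\to\infty$. If they are $(\epsilon,\delta)$-LDP for all queries satisfying (2), then $\liminf\sigma/\sigma_*\ge1$.

The messages sum to $\sum_t g^t-e^T$, so the server recovers the sum of the noisy vectors almost exactly. This is the property that error feedback is designed to have. It relies on adding vectors from different rounds in a common basis. The next section shows that the loss of amplification disappears when no common basis is available.

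## 4 Blind Compression: A Unified Framework

### 4.1 The framework

We separate the client's privacy step from its compressor, which we treat as a black box.

> **Algorithm 2 (Blind compression).** The inputs are $\sigma>0$ and $\tau\in(0,1/10]$. Put $a=\sigma\sqrt{\tau d}$ and $\varsigma=\tau/\sqrt{2\ell}$. For $t=0,\dots,T-1$:
> 1. The server chooses a query $z^t$.
> 2. *Privacy:* the client secretly draws $\log\lambda_t\sim\mathcal N(-\varsigma^2/2,\varsigma^2)$ and $\xi^t\sim\mathcal N(0,I_{d+1})$. It forms $w^t=\lambda_t\,(z^t(D),a)+\sigma\xi^t$.
> 3. *Rotation:* a fresh Haar matrix $R_t\in O(d+1)$ is shown to the client and the server. The client gives $y^t=R_tw^t$ to the compressor.
> 4. *Compression:* the compressor and the server exchange bits.

A rotation does not hide length. The scalar $\lambda_t$, which has mean one, protects the length. The extra coordinate $a$ keeps this protection effective when $z^t(D)$ is close to zero.

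### 4.2 Generic assumption and unified theory

**Assumption 3 (Generic assumption on the compressor).** The compressor receives only the vectors $y^t$ and the bits that the server sends to it. Both parties may use unlimited memory and computation, and private and shared coins. Earlier bits and shared coins determine who speaks next and when a round ends. In every execution, the two directions together carry at most $bT$ bits.

The compressor may code many rounds jointly, learn a codebook from past inputs, or refine old messages on request. It may even be designed by an adversary who knows both neighboring datasets. The model broadcast is not counted, because it goes to the client and is not shown to the compressor.

Feedback to the compressor does have to be counted. Otherwise the server could send it $R_t$ and receive the most revealing coordinate of $w^t$ in a few bits.

Define
$$\beta:=1-4^{-b/d}\le(2\log 2)\,b/d.$$

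**Theorem 2 (Privacy of blind compression).** Suppose that (2) and Assumption 3 hold, and that
$$\epsilon\le\ell_0,\qquad \beta d\ge\ell/\tau^5,\qquad \beta T\ge1.\tag{4}$$
There is an absolute constant $C$ such that Algorithm 2 is $(\epsilon,\delta)$-LDP whenever
$$\sigma^2\ge(1+C\tau)\,\beta\,\sigma_0^2.$$

For $b\le d$, the last two conditions in (4) ask for a logarithmic number of bits per round and about one bit per parameter over the entire run. The run then has the moments-accountant guarantee of about $\beta T$ uncompressed rounds.

**Theorem 3 (Optimality of the factor).** Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $d,T\to\infty$ and $\tau\to0$, and let $b/d$ tend to a positive finite limit. There are memoryless one-way $b$-bit compressors for which $(\epsilon,\delta)$-LDP of Algorithm 2 requires
$$\liminf\frac{\sigma^2}{\beta\sigma_*^2}\ge1.$$

The two theorems differ asymptotically only by the ratio $\sigma_0^2/\sigma_*^2$. That gap is already present without compression, and it vanishes as $\delta\to0$.

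## 5 Some Algorithms within the Framework

A shift is a function of the server's view, so it can be included in the query. We use this to treat SoteriaFL with full local gradients.

**Definition 2.** A *$(b,\omega)$-code* is a possibly randomized map $\mathcal C:S^d\to\mathbb R^{d+1}$ whose output is described by $b$ bits and shared coins. For uniform $U\in S^d$, it satisfies
$$\mathbb E\langle\mathcal C(U),U\rangle=1,\qquad\mathbb E\|\mathcal C(U)\|^2\le1+\omega.$$

Every unbiased $\omega$-compression operator that uses $b$ bits on unit vectors qualifies. So do common biased compressors after rescaling.

In Algorithm 2, let the compressor send $\mathcal C(y/\|y\|)$ together with $\hat n$, the unbiased random rounding of $\|y\|$ to an adjacent multiple of $\sigma$. The integer $\hat n/\sigma$ is sent in a prefix code of logarithmic length. Let $\mathcal Q(z)$ be the first $d$ coordinates of $\hat n\,R^\top\mathcal C(y/\|y\|)$. As in [19], the rotation makes this estimate unbiased.

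**Lemma 1.** Under (4), with $\Omega:=(1+2\tau)(1+\omega)$,
$$\mathbb E\mathcal Q(z)=z,\qquad \mathbb E\|\mathcal Q(z)\|^2\le\Omega\,(\|z\|^2+d\sigma^2).$$

> **Algorithm 3 (Blind SoteriaFL-GD).** Set $s_i^0=0$. For $t=0,\dots,T-1$:
> 1. Each client independently transmits $q_i^t=\mathcal Q(\nabla f_i(x^t)-s_i^t)$.
> 2. The server sets $v^t=\frac1n\sum_i(s_i^t+q_i^t)$ and $x^{t+1}=x^t-\eta v^t$.
> 3. The server and client $i$ let $s_i^{t+1}$ be the projection of $s_i^t+q_i^t/\Omega$ onto the ball of radius $G$.

Under Assumption 2, these queries satisfy (2) with $\Delta=2G/m$ and $M=m$.

**Corollary 1.** Suppose that Assumptions 1 and 2 and condition (4) hold. Put
$$\kappa=(1+\omega)\beta,\qquad \Phi=f(x^0)-f^*+\frac{G^2}{L},\qquad K=\frac{\sqrt{nL\Phi}\,m\epsilon}{G\sqrt{\kappa d\ell_0}}.$$
Take $T\ge K\max\{2,\sqrt{12\Omega^3/n}\}$, $\eta=K/(LT)$ and $\sigma^2=(1+C'\tau)\beta\sigma_0^2$. Then Algorithm 3 sends $b+O(\ell)$ bits per client and round with probability at least $1-\delta$ for each client. It is $(\epsilon,2\delta)$-LDP, and
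$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2=O\Big(\frac{G\sqrt{\kappa L\Phi\,d\,\ell_0}}{\sqrt n\,m\epsilon}\Big).$$

The corresponding bound in [1] has $1+\omega$ in place of $\kappa$. The number $\kappa$ is the slack in the uncertainty principle between variance and bits of [20]. Two examples, with $d\to\infty$, show that it can be close to one.

- **Signs.** The code $\operatorname{sign}(U)/\mathbb E\|U\|_1$ has $1+\omega\to\pi/2$ and $\beta\to3/4$. Thus $\kappa\to3\pi/8$.
- **Top-$k$ signs.** Let $k=o(d)$, and send the positions and signs of the $k$ largest coordinates in magnitude. Counting messages gives $\beta\le(2+o(1))(k/d)\log(d/k)$. Taking the maximum in each of $k$ disjoint blocks shows that these magnitudes have expected sum at least $(1-o(1))k\sqrt{2\log(d/k)/d}$. Hence $\kappa\le1+o(1)$, although $\omega\to\infty$.

Theorem 2 also applies to the gradient-difference queries used by private methods with better rates, such as [21].

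## 6 Conclusion

Shifted compression and error feedback have the same privacy under post-processing, but only the former is compatible with amplification over long runs. With a fresh hidden basis in every round, the worst-case gain depends only on the number of bits exchanged, regardless of memory or interaction.

We have not optimized the power of $\tau$ in (4), and the analysis uses exact Haar rotations. Extending it to fast structured rotations and combining it with amplification by minibatch sampling remain open.

# Appendix

Appendix A proves Theorem 2. Appendix B proves the two lower bounds, and Appendix C proves the results of Section 5.

## A Proof of Theorem 2

We use two standard facts.

**(F1)** [22] If $Z\sim\mathcal N(0,I_N)$ and $x>0$, then each of the events $\|Z\|^2<N-2\sqrt{Nx}$ and $\|Z\|^2>N+2\sqrt{Nx}+2x$ has probability at most $e^{-x}$.

**(F2)** [17] Suppose that two adaptive experiments differ only in the means of $T$ Gaussian draws of variance $\varsigma^2$. Suppose that, given the past, each pair of means differs by at most $\Delta'$. Put $\rho=T\Delta'^2/(2\varsigma^2)$. Then the experiments satisfy the inequality of Definition 1 with parameters $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$, for every $\delta'\in(0,1)$.

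**A two-party problem.** Alice holds $X\in\mathbb R^N$ and Bob holds $V\in\mathbb R^N$. Under the law $P_\alpha$, we have $X=\alpha V+\xi$ with $V$ and $\xi$ independent standard Gaussians. The following tail bound is proved in Appendix A.1.

**Proposition 1 (Interactive correlation testing).** Consider a randomized interactive protocol that exchanges at most $B$ bits, including its decision to accept or reject. Put $\beta_B=1-4^{-B/N}$. Let $\tau\in(0,1/10]$ and $\alpha\ge0$, and suppose that
$$\beta_B^2N\ge\ell_0/\tau^2,\qquad \rho:=\tfrac12(1+21\tau)\beta_BN\alpha^2\le\ell_0.$$
Then
$$P_0(\text{accept})\le e^{\psi(\rho)}P_\alpha(\text{accept})+6\delta_0.$$

**Proof of Theorem 2.** Put $\mu=\Delta/\sigma$ and $\rho_0=\beta T\mu^2/2$, and rescale so that $\sigma=1$. For all $c>0$ we have $\psi(c\rho)\le\max\{c,\sqrt c\}\psi(\rho)$. The hypothesis on $\sigma$ therefore gives
$$\psi(\rho_0)\le\epsilon/\sqrt{1+C\tau}.\tag{5}$$
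By (4), it follows that $\mu^2\le2\rho_0\le2\ell_0\le\ell$ and $\mu/a\le\sqrt{\ell/(\tau d)}\le\tau^2$.

Fix a server strategy, neighbors $D,D'$ and an event $E$ in the server's view.

**Step 1: a hybrid experiment.** In round $t$, put $p=(z^t(D),a)$ and $u=p/\|p\|$. Write
$$(z^t(D'),a)=c\,(u+\theta u'),\qquad u'\perp u,\quad\|u'\|=1,\quad\theta\ge0.$$
This is possible because $|c-\|p\||\le\mu\le\tau^2\|p\|$, so that $c>0$. We also have $c\theta\le\mu$. All these quantities are functions of the server's earlier view.

Consider three experiments, in which $\xi$ denotes a fresh standard Gaussian.

| Experiment | Radius $r$ | Compressor's input $y^t$ |
|---|---|---|
| $\mathsf P$ | $\lambda_t\lVert p\rVert$ | $rR_tu+\xi$ |
| $\mathsf H$ | $\lambda_t\lVert p\rVert$ | $rR_tu+r\theta R_tu'+\xi$ |
| $\mathsf P'$ | $\lambda_tc$ | $rR_tu+r\theta R_tu'+\xi$ |

Since $R_t\xi^t$ is a standard Gaussian independent of $R_t$, the experiments $\mathsf P$ and $\mathsf P'$ are Algorithm 2 on $D$ and $D'$.

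**Step 2: comparing $\mathsf H$ with $\mathsf P'$.** These differ only in the conditional mean of $\log r$. The difference is $|\log(c/\|p\|)|\le2\mu/a$. Apply (F2) with $\delta'=\delta_0^2$ and
$$\rho_2=\frac{T(2\mu/a)^2}{2\varsigma^2}=\frac{8\ell}{\tau^3\beta d}\,\rho_0\le8\tau^2\rho_0.$$
This gives
$$\mathsf H(E)\le e^{\epsilon_2}\mathsf P'(E)+\delta_0^2,\qquad \epsilon_2:=\psi(2\rho_2)\le4\tau\psi(\rho_0).\tag{6}$$

**Step 3: simulating $\mathsf P$ and $\mathsf H$.** Put
$$N=Td,\qquad\alpha=\frac{e^\tau\mu}{(1-\tau)^2\sqrt d}.$$
Split $X$ and $V$ into blocks $X_t,V_t\in\mathbb R^d$. Alice runs the compressor and Bob runs the server. In round $t$ they proceed as follows.

1. They draw a Haar matrix $O_t\in O(d+1)$ from shared coins.
2. Bob computes $p,u,u',\theta$, draws $\lambda_t$, and sets $r=\lambda_t\|p\|$. He draws $R_t$ from Haar measure conditioned on
$$R_tu=O_t(0,1),\qquad R_tu'=O_t(V_t/\|V_t\|,0).$$
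3. Call the round *good* if $\lambda_t\le e^\tau$ and $\|V_t\|\ge(1-\tau)\sqrt d$. In a good round,
$$\chi:=\frac{r\theta}{\alpha\|V_t\|}\le1,\qquad r\le2(M\sqrt\ell+\sqrt d),$$
where the first bound uses $\|p\|\theta\le\mu/(1-\tau)$. Bob rounds $\chi$ and $r$ down to multiples $\hat\chi$ and $\hat r$ of $\zeta=e^{-\ell}/(1+2\sqrt\ell)$. He sends them in a fixed-length message of $O(\ell)$ bits. In a bad round he sends zeros.
4. Alice draws private standard Gaussians $\xi'\in\mathbb R^d$ and $\xi''\in\mathbb R$. She gives the compressor
$$y^t=O_t\big(\hat\chi X_t+\sqrt{1-\hat\chi^2}\,\xi',\ \hat r+\xi''\big).$$
5. They exchange the bits of the original protocol.

At the end, Bob announces whether $E$ occurred.

The two prescribed images in item 2 form a uniformly random orthonormal pair, independent of the past and of $\lambda_t$. Hence $R_t$ is Haar and is independent of both.

Condition on the past and on $(O_t,V_t,\lambda_t,R_t)$. Then $y^t$ is Gaussian with identity covariance. In a good round and without rounding, its mean would be $rR_tu$ under $P_0$, and $rR_tu+r\theta R_tu'$ under $P_\alpha$.

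Rounding moves the mean by at most $\zeta(1+\alpha\|V_t\|)$, whose expectation is at most $\zeta(1+2\mu)\le e^{-\ell}$. The total variation distance between two Gaussians with identity covariance is at most the distance between their means. A round is bad with probability at most $2e^{-\ell}$, by the Gaussian tail bound and (F1).

We can therefore couple the experiments round by round. The simulation is within total variation distance $3Te^{-\ell}\le3\delta_0^2$ of $\mathsf P$ under $P_0$, and of $\mathsf H$ under $P_\alpha$.

**Step 4: applying Proposition 1.** The simulation uses at most $B=bT+O(T\ell)$ bits. By (4),
$$\beta\le\beta_B\le\beta+O(\ell/d)\le(1+O(\tau^5))\beta,\qquad \beta_B^2N\ge(\beta d)(\beta T)\ge\ell_0/\tau^2.$$
The parameter $\rho$ in Proposition 1 is thus at most $(1+C_1\tau)\rho_0$. Hence $\epsilon_1:=\psi(\rho)\le(1+C_1\tau)\psi(\rho_0)$.

Choose $C$ so that $\sqrt{1+C\tau}\ge1+(C_1+4)\tau$ for all $\tau\le1/10$. Then (5) and (6) give $\epsilon_1+\epsilon_2\le\epsilon\le\ell_0$. In particular, $\rho\le\ell_0$ and $e^{\epsilon_1}\le1/\delta_0$. Proposition 1, Step 3 and (6) now yield
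$$\mathsf P(E)\le e^{\epsilon_1}\big(\mathsf H(E)+3\delta_0^2\big)+6\delta_0+3\delta_0^2\le e^\epsilon\mathsf P'(E)+10\delta_0+3\delta_0^2\le e^\epsilon\mathsf P'(E)+\delta.\qquad\blacksquare$$

### A.1 Proof of Proposition 1

A protocol partitions the inputs into rectangles. The next lemma bounds the mass of each rectangle from below, with a linear term that is the same for both signs of $\alpha$.

**Lemma 2 (Rectangle inequality).** Let $A,A'$ be measurable subsets of the shell $\{x\in\mathbb R^N:|\|x\|^2-N|\le hN\}$, with $P_0(A\times A')\ge e^{-k}$. Put
$$q=e^{-h-k/N},\qquad W=1+h-q^2.$$
There is a number $S$, depending only on $A$ and $A'$, such that for all $|\alpha|\le1/2$,
$$\log\frac{P_\alpha(A\times A')}{P_0(A\times A')}\ge\alpha S-\frac{N\alpha^2}{2}\Big[(1+2|\alpha|)W+\alpha^2\Big].$$

**Proof of Proposition 1.** The claimed inequality is preserved by averaging, so we may fix all coins. The accepting set is then a disjoint union of at most $2^B$ rectangles.

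Intersect both sides of each rectangle with the shell of width $h=4\sqrt{\ell_0/N}\le4\tau\beta_B$. By (F1), this removes $P_0$-mass at most $4\delta_0$. Next discard the rectangles whose remaining mass is below $\delta_02^{-B}$. The union $E'$ of the others satisfies
$$p:=P_0(E')\ge P_0(\text{accept})-5\delta_0.$$
If $p<\delta_0$, the claim follows. Assume from now on that $p\ge\delta_0$.

Apply Lemma 2 with $k=B\log2+\ell_0$. Then
$$W\le\beta_B+3h+2\ell_0/N\le(1+13\tau)\beta_B.$$
Put $\bar\beta=(1+21\tau)\beta_B$ and $\alpha_*=\sqrt{2\ell_0/(N\bar\beta)}$, so that $\alpha_*^2\le2\tau^2\beta_B$. For $|\alpha'|\le\alpha_*$, the bracket in Lemma 2 is at most
$$\big[(1+3\tau)(1+13\tau)+2\tau^2\big]\beta_B\le\bar\beta.$$

Let $\bar S$ be the average of $S$ over the rectangles of $E'$, weighted by their $P_0$-mass. Summing over rectangles and using Jensen's inequality gives
$$P_{\alpha'}(E')\ge p\,\exp\big(\alpha'\bar S-N\bar\beta\alpha'^2/2\big)\qquad\text{for }|\alpha'|\le\alpha_*.\tag{7}$$

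First take $\alpha'=-\alpha_*$. The left side of (7) is at most one and $p\ge e^{-\ell_0}$, so $\bar S\ge-2\ell_0/\alpha_*$.

Now take $\alpha'=\alpha=\alpha_*\sqrt{\rho/\ell_0}$. We obtain
$$P_\alpha(\text{accept})\ge p\,e^{-2\sqrt{\rho\ell_0}-\rho}=p\,e^{-\psi(\rho)}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Let $\nu$ and $\nu'$ be $\gamma$ conditioned on $A$ and on $A'$. The density of $P_\alpha$ with respect to $P_0$ is $\exp(\alpha\langle x,v\rangle-\alpha^2\|v\|^2/2)$. The Gibbs variational inequality therefore gives, for every coupling $(X,V)$ of $\nu$ and $\nu'$,
$$\log\frac{P_\alpha(A\times A')}{P_0(A\times A')}\ge\alpha\,\mathbb E\langle X,V\rangle-\frac{\alpha^2}{2}N(1+h)-I(X;V).\tag{8}$$
We construct a suitable coupling.

**Step 1: transport maps.** Let $F$ be the Knothe–Rosenblatt map from $\gamma$ to $\nu$. Its coordinate $F_j$ depends only on the first $j$ variables and is nondecreasing in the $j$-th. For $Z\sim\gamma$, the matrix $J=\mathbb E[F(Z)Z^\top]$ is thus lower triangular.

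A bounded nondecreasing function $g$ satisfies $\int xg(x)\varphi(x)\,dx=\int\varphi\,dg\ge\int g'\varphi$, where $\varphi$ is the standard normal density. Together with Jensen's inequality, this gives
$$J_{jj}\ge\mathbb E\,\partial_jF_j(Z)\ge\exp\mathbb E\log\partial_jF_j(Z).$$

Differentiating the conditional quantile relations that define $F$ gives, almost surely,
$$\prod_j\partial_jF_j(Z)=\gamma(A)\exp\Big(\frac{\|F(Z)\|^2-\|Z\|^2}{2}\Big).$$
Each $\log\partial_jF_j(Z)$ is integrable, because their positive parts and their sum are integrable. Since $F(Z)$ lies in the shell,
$$\log\det J\ge\log\gamma(A)-hN/2.$$

Define $F'$ and $J'$ in the same way for $\nu'$. Each of $\det J$, $\det J'$ and $\det J\det J'$ is then at least $q^N$.

By a singular value decomposition, we can precompose $F'$ with an orthogonal map so that $\operatorname{tr}(J^\top J')$ is the sum of the singular values of $J^\top J'$. This changes neither the law of $F'(Z)$ nor $|\det J'|$. The arithmetic–geometric mean inequality gives
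$$\operatorname{tr}(J^\top J')\ge Nq,\qquad\|J\|_F^2\ge Nq^2,\qquad\|J'\|_F^2\ge Nq^2.$$

**Step 2: Hermite expansion.** Write $F(z)=\bar F+Jz+H(z)$, where $\bar F=\mathbb EF(Z)$ and $H$ contains the Hermite terms of degree at least two. By orthogonality,
$$\mathbb E\|H(Z)\|^2\le N(1+h)-\|J\|_F^2\le NW.$$
The same bound holds for $F'$. Put $S=\langle\bar F,\bar F'\rangle$.

**Step 3: the coupling.** Let $Z,Z'$ be standard Gaussian vectors with coordinatewise correlation $\varrho=\alpha q$. Take $X=F(Z)$ and $V=F'(Z')$. The Hermite terms of degree $j$ contribute to $\mathbb E\langle X,V\rangle$ with the factor $\varrho^j$. By Cauchy–Schwarz,
$$\alpha\,\mathbb E\langle X,V\rangle\ge\alpha S+\alpha\varrho\operatorname{tr}(J^\top J')-|\alpha|\varrho^2NW\ge\alpha S+N\alpha^2q^2-N|\alpha|^3W.$$

By data processing, and because $\varrho^2\le1/4$,
$$I(X;V)\le I(Z;Z')=-\frac N2\log(1-\varrho^2)\le\frac N2(\alpha^2q^2+\alpha^4).$$
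Substituting both bounds into (8) proves the lemma. $\blacksquare$

## B Proofs of Theorems 1 and 3

If $\mu>\mu_*$, the Neyman–Pearson lemma gives a half-line $E$ with $\mathcal N(\mu,1)(E)>e^\epsilon\mathcal N(0,1)(E)+\delta$. To contradict privacy, it therefore suffices to find a statistic of the server's view whose laws on two neighbors converge to these Gaussians. Both proofs use constant queries, such as gradients of linear losses.

### B.1 Proof of Theorem 1

Suppose that $\sqrt T\Delta/\sigma\ge\mu>\mu_*$ along a subsequence, with $\mu$ fixed. Let $z^t(D)=0$ for all $t$. By (3),
$$\mathbb E\|e^{t+1}\|^2\le\frac\omega{1+\omega}\big(\mathbb E\|e^t\|^2+d\sigma^2\big).$$
Induction gives $\mathbb E\|e^T\|^2\le\omega d\sigma^2$. Hence some coordinate $j$ has $\mathbb E(e^T_j)^2\le\omega\sigma^2$.

Let $z^t(D')$ equal $\mu\sigma/\sqrt T\le\Delta$ in coordinate $j$ and zero elsewhere. Put
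$$Y=\frac{\sum_tg^t_j}{\sigma\sqrt T},\qquad \hat Y=\frac{\sum_tc^t_j}{\sigma\sqrt T}=Y-\frac{e^T_j}{\sigma\sqrt T}.$$
The law of $Y$ is $\mathcal N(0,1)$ under $D$ and $\mathcal N(\mu,1)$ under $D'$.

Under $D$, we have $\mathbb E(Y-\hat Y)^2\le\omega/T\to0$. The likelihood ratio of the entire execution is $e^{\mu Y-\mu^2/2}$, with second moment $e^{\mu^2}$. By Cauchy–Schwarz, $Y-\hat Y\to0$ in probability under $D'$ as well. The observable statistic $\hat Y$ thus contradicts privacy. $\blacksquare$

### B.2 Proof of Theorem 3

Let $\beta_\infty=\lim\beta$. For fixed $x\in(0,1)$, the cap $\{c\in S^d:\langle c,U\rangle\ge x\}$ has normalized measure $(1-x^2)^{d/2+o(d)}$. Choosing $2^{\lfloor b\rfloor}$ unit vectors at random therefore shows that some codebooks satisfy
$$\liminf\varrho\ge\sqrt{\beta_\infty},\qquad\text{where }\varrho:=\mathbb E_U\max_c\langle c,U\rangle.$$
Let the compressor send the codeword $c^t$ that maximizes $\langle c,y^t\rangle$.

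Suppose that $\sqrt T\Delta/\sigma\ge\mu$ along a subsequence, where $\mu$ is fixed and $\mu\sqrt{\beta_\infty}>\mu_*$. Take $z^t(D)=0$ and $z^t(D')=(\mu\sigma/\sqrt T,0,\dots,0)$. The server observes the independent variables $Y_t=\sqrt d\,(R_t^\top c^t)_1$.

Under $D$, the first $d$ coordinates of $R_t^\top c^t$ have a rotation-invariant law and norm at most one. Hence $\mathbb EY_t=0$, $\mathbb EY_t^2\le1$ and $\mathbb EY_t^4\le3$. Invariance also gives $\mathbb E[R_t^\top c^t\mid\lambda_t,\xi^t]=\varrho\,w^t/\|w^t\|$. Therefore
$$\mathbb E[Y_t\lambda_t\xi_1^t]=\varrho\,\mathbb E\frac{\lambda_t\sigma\|\xi^t_{1:d}\|^2}{\sqrt d\,\|w^t\|}=\varrho\,(1+o(1)).$$
The last step holds because the integrand tends to one in probability and is at most $\lambda_t\|\xi^t_{1:d}\|/\sqrt d$, which is bounded in $L^2$.

Under $D$, the log-likelihood ratio of the variables $(\lambda_t,w^t,R_t)_t$ is
$$\Lambda=\frac\mu{\sqrt T}\sum_t\lambda_t\xi^t_1-\frac{\mu^2}{2T}\sum_t\lambda_t^2.$$
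Pass to a subsequence on which $\varrho\to\varrho_\infty$ and $\mathbb EY_t^2\to v$. Then $\beta_\infty\le\varrho_\infty^2\le v\le1$. By Lyapunov's central limit theorem, $(T^{-1/2}\sum_tY_t,\Lambda)$ converges to a Gaussian pair with means $(0,-\mu^2/2)$, variances $(v,\mu^2)$ and covariance $\varrho_\infty\mu$.

In this situation, Le Cam's third lemma [23, Example 6.7] states that under $D'$ the first component has the same limit shifted by the covariance. The standardized shift is $\varrho_\infty\mu/\sqrt v>\mu_*$, which contradicts privacy. $\blacksquare$

## C Proofs for Section 5

### C.1 Proof of Lemma 1

Condition on $w$ and put $u=w/\|w\|$. The vector $\mathbb E[R^\top\mathcal C(Ru)]$ is fixed by every orthogonal map that fixes $u$. By Definition 2, its inner product with $u$ is one, so it equals $u$. Since $\mathbb E[\hat n\mid w]=\|w\|$ and $\mathbb E\lambda=1$, we get $\mathbb E\mathcal Q(z)=z$.

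The rounding adds variance at most $\sigma^2/4$. Hence
$$\mathbb E\|\mathcal Q(z)\|^2\le(1+\omega)\Big[e^{\varsigma^2}(\|z\|^2+\tau d\sigma^2)+(d+\tfrac54)\sigma^2\Big].$$
The claim follows from $e^{\varsigma^2}\le1+\tau^2$ and $d\ge\tau^{-5}$. $\blacksquare$

### C.2 Proof of Corollary 1

**Privacy.** Except with probability $2Te^{-\ell}\le2\delta_0^2$, every round of a given client has $\lambda_t\le e^\tau$ and $\|\xi^t\|\le2\sqrt d$. As in Appendix A, $\Delta/\sigma\le\sqrt\ell$. On this event, each $\hat n/\sigma$ is therefore $O(m\sqrt\ell+\sqrt d)$ and takes $O(\ell)$ bits.

Consider the variant that replaces any larger value by zero. It satisfies Assumption 3 with $b+O(\ell)$ bits per round, which increases $\beta$ by a factor of at most $1+O(\tau^5)$. For a large enough $C'$, Theorem 2 shows that this variant is $(\epsilon,\delta)$-LDP. Returning to Algorithm 3 adds at most $(1+e^\epsilon)\,2\delta_0^2\le\delta$.

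**Utility.** We follow the shift analysis of [1, 2]. Put
$$g_t=\mathbb E\|\nabla f(x^t)\|^2,\qquad V_t=\mathbb E\|v^t\|^2,\qquad S_t=\frac1n\sum_i\mathbb E\|\nabla f_i(x^t)-s_i^t\|^2,$$
and let bars denote averages over $t<T$. Lemma 1 and independence across clients give
$$V_t\le g_t+\frac\Omega n(S_t+d\sigma^2),\qquad \mathbb E\Big\|z-\frac{\mathcal Q(z)}\Omega\Big\|^2\le\Big(1-\frac1\Omega\Big)\|z\|^2+\frac{d\sigma^2}\Omega.$$

Projection does not increase the distance to $\nabla f_i(x^t)$. Smoothness and Young's inequality with parameter $1/(2\Omega)$ then give
$$S_{t+1}\le\Big(1-\frac1{2\Omega}\Big)S_t+\frac{3d\sigma^2}{2\Omega}+3\Omega L^2\eta^2V_t.$$
Summing over $t$ and using $S_0\le G^2$ yields
$$\bar S\le\frac{2\Omega G^2}{T}+3d\sigma^2+6\Omega^2L^2\eta^2\bar V.$$
Since $L^2\eta^2\le n/(12\Omega^3)$, it follows that
$$\bar V\le2\bar g+\frac{8\Omega d\sigma^2}{n}+\frac{4\Omega^2G^2}{nT}.$$

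Because $v^t$ is unbiased, the descent lemma gives $\bar g\le(f(x^0)-f^*)/(\eta T)+L\eta\bar V/2$. Using $L\eta\le1/2$ and the bound on $L^2\eta^2$ once more,
$$\bar g\le\frac{2\Phi}{\eta T}+\frac{8L\eta\,\Omega d\sigma^2}{n}.$$

Finally, $\epsilon\le\ell_0$ implies $\sigma_0^2\le9T\Delta^2\ell_0/(2\epsilon^2)$. Thus $\Omega\sigma^2=O\big(\kappa TG^2\ell_0/(m\epsilon)^2\big)$. With $\eta=K/(LT)$, both terms are $O(L\Phi/K)$, which is the stated bound. $\blacksquare$
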